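# Tight Worst-Case Bounds for Partial Model Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial model identification asks for all minimal sets of components that activate an action, using trials in which some components are disabled. For a monotone system with $n$ components and $k$ such sets, Sadov, Khalastchi, Kalech and Kaminka bounded the trials and the runtime by $O(kn^{k+1})$. We improve this bound and prove a matching lower bound. For $n\le k\le 2^{n/2}$, the optimal worst-case number of trials is, up to constant factors,

$$\binom{n}{\lfloor n/2\rfloor}\,2^{-\Theta(n/\log(2k/n))}.$$

This holds for deterministic and for bounded-error randomized algorithms. The main step is a construction that removes a $\log\log(k/n)$ factor from the exponent of the earlier lower bound. It also determines, up to a constant in the savings, the largest blow-up between monotone CNF and DNF. Finally, it shows that the maximum number of minimal transversals in hypergraphs of rank $w$ has exponential base $2-\Theta(1/w)$.

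## 1 INTRODUCTION

A system with redundant parts can usually perform one action in several ways. A robot may press a button with either arm, and a network may deliver a packet along many routes. To diagnose such a system, one needs to know which sets of components suffice for the action.

Sadov *et al.* (2010) proposed to learn these sets by experiment. In a *trial*, some components are enabled, the others are disabled, and the action is attempted. Their Theorem 3 bounds both the trials and the runtime by $O(kn^{k+1})$, where $n$ is the number of components and $k$ is the number of minimal activating sets.

That bound is intended for constant $k$. It exceeds $2^n$ once $k$ reaches $n/\log_2 n$, although a network can easily have more routes than components. We therefore ask how many trials are needed when $k$ may grow. Like the original work, we assume that enabling a component never causes a failure. Write

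$$W_n=\binom{n}{\lfloor n/2\rfloor},\qquad \lambda=\log_2(2k/n).$$

We first analyze a deterministic algorithm that does not need to know $k$. For $n\ge 7k$, it makes at most $(n/k)^k+k(n+1)$ trials in time $O(k^2n(n/k)^k)$. For $n\le k\le 2^{n/2}$, it makes $O(W_n2^{-c_0n/\lambda})$ trials, for an absolute constant $c_0>0$. Its runtime is at most $O(k^2n^2)$ times the latter bound. This part combines and refines known techniques.

Our main contribution is the matching lower bound. For $n\le k\le 2^{n/2}$, every algorithm needs at least $\frac13W_n2^{-120n/\lambda}$ expected trials on some system with at most $k$ minimal activating sets. This holds even if the algorithm is given $k$ and may err with probability $1/3$. The best earlier construction we know of has $n\log\lambda/\lambda$ in place of $n/\lambda$. For instance, at $k=n^2$ it gives $2^{n-O(n\log\log n/\log n)}$, and we show that the answer is $2^{n-\Theta(n/\log n)}$. Theorem 8 collects these results.

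## 2 RELATED WORK

Our problem is the exact learning of a monotone Boolean function from membership queries. With no restriction on $k$, the optimum is $\Theta(W_n)$ queries (Hansel, 1966). Every maximal false point must be queried, and $O(kn)$ further queries suffice (Gainanov, 1984; see also Kurz, 2014). The algorithm in Section 4 is the dualize-and-advance method (Gunopulos *et al.*, 2003) with Berge's update rule (Berge, 1989). Lower bounds based on disjoint activating sets appear in (Angluin, 1988; Abasi *et al.*, 2014).

The closest earlier work concerns conversion between CNF and DNF. For $k$ between a large multiple of $n$ and $2^{\varepsilon n}$, Miltersen *et al.* (2005) showed that a CNF with $k$ clauses has a DNF with $2^{n-\Omega(n/\lambda)}$ terms. They proved tightness using blocks of parities, which are not monotone. Their monotone examples use majority blocks and lose the factor $\log\lambda$. We remove this loss.

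The same gap occurs for minimal transversals of hypergraphs whose edges have at most $w$ vertices. Monotone local search gives the upper bound $(2-1/w)^nn^{O(1)}$ (Fomin *et al.*, 2019). Disjoint complete hypergraphs give a lower bound with base $2-\Theta(\log w/w)$ (Cochefert *et al.*, 2016). Our upper bound combines monotone local search with the chain argument of Lubell (1966) and the width reduction of Schuler (2005).

Our construction borrows two ideas. Random monotone terms can detect a small change in the weight of an input (Talagrand, 1996; O'Donnell and Wimmer, 2007). A uniquely satisfied term can also route an input to a further function (Chen *et al.*, 2017). We use random terms to let an input select a partition that splits its weight in an *exactly* prescribed way.

## 3 PARTIAL MODEL IDENTIFICATION

Fix an action and a set $C$ of $n$ components. A *state* $S\subseteq C$ lists the enabled components. A trial reveals the predicate $\Phi(S)$, which is true when $S$ activates the action.

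**Assumption 1.** *The empty state does not activate the action, and every superset of an activating state does.*

**Definition 1** (identification problem)**.** *Given trial access to $\Phi$, output all inclusion-minimal activating states.*

**Definition 2** (free state)**.** *Let $\mathcal K$ be a family of nonempty subsets of $C$. A state is* free *if it contains no member of $\mathcal K$. Let $\mathrm{Max}(\mathcal K)$ be the set of maximal free states. Let $M(n,k)$ be the maximum of $|\mathrm{Max}(\mathcal K)|$ over families with at most $k$ members.*

For instance, suppose a robot can press a button using servos $\{c_1,c_2\}$ or $\{c_3,c_4\}$. This family has four maximal free states, each enabling one servo of each arm. In general, the complements of the maximal free states are the minimal transversals of $\mathcal K$. They are also the clauses in the irredundant CNF of the monotone DNF with terms $\mathcal K$.

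## 4 A MODEL IDENTIFICATION ALGORITHM

### 4.1 A Maximal-State Approach

An undiscovered minimal activating set is free with respect to the sets already found. It is therefore enough to search in the maximal free states.

**Algorithm 1** Maximal_States
(**input**: system $C$; **output**: list $Results$)

```
1:  Results ← ∅; Open ← {C}; Closed ← ∅
2:  while Open ≠ ∅ do
3:      choose S ∈ Open
4:      if Φ(S) = false then
5:          move S from Open to Closed
6:      else
7:          R ← S
8:          for all c ∈ S do
9:              if Φ(R \ {c}) = true then R ← R \ {c}
10:         add R to Results
11:         replace each S' ∈ Open containing R by those states
            S' \ {c}, c ∈ R, that belong to Max(Results)
12: return Results
```

In the robot example, the first trial succeeds and lines 8–9 shrink $C$ to $\{c_3,c_4\}$. The open states become $\{c_1,c_2,c_3\}$ and $\{c_1,c_2,c_4\}$. Either one leads to $\{c_1,c_2\}$. The four remaining open states then fail.

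Completeness rests on the following invariant.

**Lemma 1.** *At line 2, $Open\cup Closed=\mathrm{Max}(Results)$.*

*Proof.* This holds initially. Suppose $R$ is added. Old maximal free states that do not contain $R$ remain maximal free. These include all closed states, because $R$ activates the action.

Every new maximal free state $X$ lies in an old one, $S'$. If $R\not\subseteq S'$, then $X=S'$. Otherwise choose $c\in R\setminus X$. The state $S'\setminus\{c\}$ is free and contains $X$, so it equals $X$. Thus line 11 produces all the new states. □

**Theorem 1.** *Algorithm 1 terminates and returns every minimal activating set.*

*Proof.* Each iteration closes a new state or adds a free, and hence new, set to $Results$. So the algorithm terminates. A missing minimal activating set would be free. By Lemma 1 it would lie in a closed state, contradicting Assumption 1. □

The algorithm is also sound.

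**Theorem 2.** *Every returned set is a minimal activating set.*

*Proof.* Lines 7–9 preserve activation. If $c$ remains in $R$, then a superset of the final $R\setminus\{c\}$ failed its trial. By Assumption 1, $R\setminus\{c\}$ fails too. □

We next express the complexity through $M$.

**Theorem 3.** *On a system with $k\ge1$ minimal activating sets, Algorithm 1 makes at most $M(n,k)+k(n+1)$ trials. Its runtime is $O\big(kn^2\sum_{j<k}M(n,j)\big)$.*

*Proof.* By Lemma 1, line 4 fails at most $M(n,k)$ times. It succeeds $k$ times, and each success is followed by at most $n$ trials in line 9.

Adding set number $j+1$ creates at most $nM(n,j)$ candidates. They are distinct, because each misses exactly one component of $R$ and so determines its parent. A free candidate is maximal precisely when each absent component is the only absent component of some member of $Results$. This can be checked in time $O(kn)$. These checks dominate the runtime. □

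### 4.2 Few Activating Sets

Let $\Pi(n,k)\le(n/k)^k$ be the product of $k$ integers that sum to $n$ and differ by at most one. A short branching argument, in the style of (Fomin *et al.*, 2008), handles small $k$.

**Theorem 4.** *If $n\ge7k\ge 7$, then $M(n,k)=\Pi(n,k)$, and Algorithm 1 runs in time $O(k^2n\,\Pi(n,k))$.*

*Proof.* A balanced partition of $C$ into $k$ sets has $\Pi(n,k)$ maximal free states.

For the upper bound, put $t=\lfloor n/k\rfloor$, $\beta=1+1/t$ and $\alpha=t\beta^{-t}$. Every positive integer $m$ satisfies $m\le\alpha\beta^m$, with equality at $t$ and $t+1$. Hence $\Pi(n,k)=\alpha^k\beta^n$. Also $\alpha^2\ge t$. For $t\ge8$ this follows from $\alpha>t/e$, and for $t=7$ from $7(7/8)^{14}>1$.

We prove $M(n',j)\le\alpha^j\beta^{n'}$ for all $n',j\ge0$ by induction on $n'$. If the members are pairwise disjoint, the count is the product of their sizes, and the bound follows.

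Otherwise some component $c$ lies in two members. Maximal free states without $c$ are maximal free, on the other components, for the members avoiding $c$. Those with $c$ remain maximal free when $c$ is deleted from the system and from every member. (There are none if $\{c\}$ is a member.) The count is at most

$$(\alpha^{j-2}+\alpha^j)\beta^{n'-1}\le\alpha^j\beta^{n'}.$$

Finally, $\sum_{j<k}M(n,j)\le\Pi(n,k)/(\alpha-1)=O(\Pi(n,k)\,k/n)$. Theorem 3 gives the runtime. □

### 4.3 Many Activating Sets

We begin with families of small sets.

**Lemma 2.** *If every member of $\mathcal K$ has at most $w$ components, then for every integer $j\ge0$,*

$$\sum_{\substack{S\in\mathrm{Max}(\mathcal K)\\|S|\le n-j}}\binom{|S|+j}{j}\Big/\binom{n}{|S|}\ \le\ w^j.$$

*Proof.* Start with an empty state and insert the components in random order, one per round. After each insertion, while the state contains a member of $\mathcal K$, choose such a member and delete one of its components from the state uniformly at random. Output the state at the end of the last round for which the total number of deletions is at most $j$. The initial state counts as round zero.

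Fix $S$ in the sum. The first $|S|+j$ components include $S$ with probability $\binom{|S|+j}{j}/\binom n{|S|}$. Every member has a component outside $S$. Given the order, the first $j$ deletions (or all of them, if there are fewer) therefore avoid $S$ with probability at least $w^{-j}$.

Suppose both events occur. The first $|S|+j$ rounds insert only $j$ components outside $S$. Once these are deleted, no further deletion occurs in those rounds. The state after those rounds is thus free and contains $S$. By maximality it equals $S$, so exactly $j$ deletions have occurred. Any further insertion forces another deletion, and the output is $S$.

The probabilities of different outputs sum to at most one. □

**Theorem 5.** *For every $0<\gamma<1/2$ there are constants $K,\lambda_0$ such that*

$$M(n,k)\le K\,W_n\,e^{-\gamma n/\lambda}\qquad\text{whenever }\lambda\ge\lambda_0.$$

*Consequently, for an absolute constant $c_0>0$, we have $M(n,k)=O(W_n2^{-c_0n/\lambda})$ for all $k\ge n$.*

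*Proof.* Fix $\gamma<\gamma_1<\gamma_2<1/2$. Implied constants may depend on these numbers.

First suppose that all members have size at most $w$, and put $j=\lfloor\gamma_2n/w\rfloor$. If $\gamma_2n\le|S|\le(1-\gamma_2)n$, then $|S|\le n-j$, and Stirling's formula gives

$$\binom{|S|+j}{j}w^{-j}\ge \frac{j^j}{j!}=\Omega(e^{\gamma_1n/w}).$$

By Lemma 2, there are $O(W_ne^{-\gamma_1n/w})$ maximal free states of these sizes. By Hoeffding's inequality, at most $2^{n+1}e^{-2(1/2-\gamma_2)^2n}$ states have other sizes. For all sufficiently large $w$ and all $n\ge0$, the total is therefore at most

$$B(n)=K_1\,2^ne^{-\gamma_1n/w}/\sqrt{n+1},$$

where $K_1$ is independent of $n$ and $w$.

Put $\delta=2^{1-w}\sqrt{w+1}$, which is at most $1/2$ for large $w$. Then $B(n-w)\le\delta B(n)$ for $n\ge w$. We claim that a family with at most $g$ members larger than $w$ has at most $B(n)(1-\delta)^{-g}$ maximal free states.

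Use induction on $n+g$. If there is no large member, we are done. Otherwise choose a large member $R$ and a $w$-subset $U\subset R$. Maximal free states not containing $U$ remain maximal free when $R$ is replaced by $U$. Those containing $U$, if there are any, remain maximal free when $U$ is deleted from the system and from every member. The count is at most

$$B(n)(1-\delta)^{1-g}+B(n-w)(1-\delta)^{-g}\le B(n)(1-\delta)^{-g}.$$

It follows that $M(n,k)\le B(n)e^{2k\delta}$. Take $w=\lceil\lambda+2\log_2\lambda\rceil$. As $\lambda\to\infty$, we have $w/\lambda\to1$ and $k\delta=O(n\lambda^{-3/2})$. This proves the first statement.

For the second, fix $\gamma=1/4$. If $1\le\lambda<\lambda_0$, use $M(n,k)\le M(n,\lceil2^{\lambda_0}\rceil n)$. □

## 5 A SPLITTING APPROACH TO THE LOWER BOUND

### 5.1 Unavoidable Trials

The following standard argument turns free states into trials. An algorithm *identifies* a system if it answers correctly with probability at least $2/3$.

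**Lemma 3.** *Suppose an algorithm identifies every system with at most $k+1$ minimal activating sets. On some system with at most $k$ such sets, it makes at least $M(n,k)/3$ trials in expectation. If it is deterministic, it makes at least $M(n,k)$.*

*Proof.* Let $\mathcal K$ attain $M(n,k)$, taking $\mathcal K=\emptyset$ if that maximum is one. Then all its maximal free states are nonempty. Let $\Phi$ be true on exactly the non-free states.

For $S\in\mathrm{Max}(\mathcal K)$, adding $S$ to $\mathcal K$ changes $\Phi$ only at $S$. A run that does not try $S$ behaves identically on the two systems. On $\Phi$, the algorithm must therefore try $S$ with probability at least $1/3$, and with certainty if it is deterministic. Sum over $S$. □

It remains to construct small families with many maximal free states. The classical construction cuts $C$ into blocks of even size $u$ and forbids more than $u/2$ enabled components in any block. A maximal free state must fill exactly half of every block. This has probability $\Theta(u^{-1/2})$ per block, which causes the extra logarithm.

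We reduce the average cost per block to a constant factor by letting each state choose its own blocks.

### 5.2 Selecting an Exact Split

**Definition 3** (selector)**.** *Let $Q$ have even size $q$. A* half *is a subset of size $q/2$. A* selector *is a set of pairs $(T,P)$, where $P$ is a half and $T\subseteq Q$ is called a* key. *A state $S\subseteq Q$* opens *$P$ if $T\subseteq S$ for some pair $(T,P)$. It is* $d$-split *if it opens exactly one half $P$, and $|S\cap P|=d$.*

We will take $d$ slightly above $|S|/2$. Few halves meet $S$ in more than $d$ components. Halves that meet it in fewer are more numerous, but they are much less likely to have a key inside $S$. These two effects concentrate the intersection size near $d$.

**Lemma 4.** *Let $q$ be positive and even. Let $h,\sigma$ be integers with $3q/8\le h\le5q/8$ and $0\le\sigma\le q/256$, and put $d=\lceil h/2\rceil+\sigma$. There is a selector such that:*

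1. *every key has size $16\sigma$;*
2. *at least a fraction $(\sigma+1)/(16q)$ of the $h$-subsets of $Q$ are $d$-split;*
3. *it has at most $16q\,2^{33\sigma}$ pairs, and only one pair if $\sigma=0$.*

*Proof.* Put $p=q/2$ and

$$\nu_i=\binom pi\binom p{h-i}\Big/\binom qh.$$

This is the probability that a random $h$-subset meets a fixed half in $i$ components. By symmetry, it is also the probability that a random half meets a fixed $h$-subset in $i$ components. The sequence is symmetric about $h/2$. On its support, the ratio

$$\frac{\nu_{i+1}}{\nu_i}=\frac{(p-i)(h-i)}{(i+1)(p-h+i+1)}\tag{1}$$

decreases with $i$. Thus $\nu_{\lceil h/2\rceil}$ is a largest term, and it is at least $1/(q+1)$. For $\sigma=0$, a single pair $(\emptyset,P)$ proves the lemma.

Now let $\sigma\ge1$. Put $s=16\sigma$, $\theta=4\sigma/q$ and $\omega_i=\nu_i\binom is$.

*Two geometric bounds.* The numbers $d$, $p-h+d$, $p-d$ and $h-d$ are positive and sum to $q$. The first two are at least $3q/16$, while $s\le q/16$. Set

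$$x=d(p-h+d),\qquad y=(p-d)(h-d).$$

Then $x,y\le q^2/4$, and $x-y=q(d-h/2)$ lies between $q\sigma$ and $\frac32q\sigma$. By (1),

$$\nu_{d+1}/\nu_d\le y/x\le1-\theta.$$

On the support of $\omega$, the ratio

$$\frac{\omega_{i-1}}{\omega_i}=\frac{(i-s)(p-h+i)}{(p-i+1)(h-i+1)}$$

increases with $i$. Since $s(p-h+d)\ge3q\sigma$,

$$\frac{\omega_{d-1}}{\omega_d}\le\frac{x-3q\sigma}{y}\le1-\frac{3q\sigma}{2y}\le1-\theta.$$

Consequently, for every $i\ge0$,

$$\nu_{d+i}\le(1-\theta)^i\nu_d,\qquad \omega_{d-i}\le(1-\theta)^i\omega_d.\tag{2}$$

*The random selector.* Let $N=\binom qp$. Retain each half independently with probability $\eta=\theta/(4N\nu_d)$. This is at most one, because $N\nu_d$ is a positive integer. For each retained half $P$ and each $s$-subset $T\subseteq P$, include $(T,P)$ independently with probability $\rho=1/\binom ds$.

Fix an $h$-subset $S$. Different halves are opened independently. A half meeting $S$ in $i$ components is opened with probability $\eta\phi_i$, where

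$$\phi_i=1-(1-\rho)^{\binom is}\le\min\Big\{1,\rho\binom is\Big\},\qquad \phi_d\ge1-\frac1e>\frac12.$$

By (2) and $\rho\omega_d=\nu_d$, the expected number of opened halves is at most

$$N\eta\Big(\sum_{i\ge d}\nu_i+\rho\sum_{i<d}\omega_i\Big)\le N\eta\,\frac{2\nu_d}{\theta}=\frac12.$$

There are $N\nu_d$ halves meeting $S$ in $d$ components. Each is opened with probability at least $\eta/2$. Independently of this, no other half is opened with probability at least $1/2$. Hence

$$\Pr[S\text{ is }d\text{-split}]\ge N\nu_d\,\eta/4=\theta/16.\tag{3}$$

*The number of pairs.* Since $d-s\ge q/8$, we have $\binom ps/\binom ds\le4^s$. Also $\omega_{d-1}\le\omega_d$ gives $\nu_d/\nu_{d-1}\ge(d-s)/d\ge1/2$. The earlier ratios in (1) are no smaller, so $\nu_d\ge2^{-\sigma}/(q+1)$. The number $Z$ of pairs therefore satisfies

$$\mathbb EZ=N\eta\rho\binom ps\le\frac\theta4(q+1)\,2^\sigma4^s\le\frac\theta2\,q\,2^{33\sigma}.$$

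Let $F$ be the fraction of $h$-subsets that are $d$-split. By (3),

$$\mathbb E\Big[F-\frac{Z}{16q\,2^{33\sigma}}\Big]\ge\frac\theta{32}=\frac\sigma{8q}\ge\frac{\sigma+1}{16q}.$$

Choose an outcome attaining at least this expectation. It satisfies item 2, and it satisfies item 3 because $F\le1$. □

When $\sigma$ is a constant fraction of $q$, a constant fraction of the states are split exactly. A fixed half would give only a fraction $O(q^{-1/2})$.

### 5.3 Recursive Splitting

We apply selectors along a binary tree. A member of the resulting family contains one key from each node on a single path from the root to a leaf. Keys shrink geometrically towards the root, which keeps the members small. Splits near the root are less likely to be exact, but there are few of them.

Fix an integer $u\ge8$, and put

$$\sigma_\ell=\lfloor u/2^{\ell+6}\rfloor,\qquad a_\ell=14\cdot2^\ell-2\ell-14.$$

Thus $a_0=0$ and $a_\ell=2a_{\ell-1}+2\ell+10$.

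**Lemma 5.** *Let $\ell\ge0$, let $q=2^\ell u$, and let $h$ be an integer with $|h-q/2|\le u/4$. On $q$ components there is a family of at most $2^{\ell+3u}$ nonempty sets, each of size at most $u$, for which at least a fraction $2^{-a_\ell}$ of the $h$-subsets are maximal free.*

*Proof.* We construct the family by induction on $\ell$, and bound its size afterwards. For $\ell=0$, take all $(h+1)$-subsets. Every $h$-subset is then maximal free.

Let $\ell\ge1$, and call the component set $Q$. We have $|h-q/2|\le q/8$ and $\sigma_\ell\le q/256$. Take the selector of Lemma 4 with $\sigma=\sigma_\ell$. The fraction of $d$-split $h$-subsets is at least

$$\frac{\sigma_\ell+1}{16q}\ge2^{-2\ell-10}.$$

Both $d$ and $h-d$ differ from $q/4$ by at most $u/8+1/2+u/128\le u/4$. Induction therefore supplies families on $q/2$ components for both weights.

For each half $P$, place a copy $\mathcal A_P$ of the family for weight $d$ on $P$. Place a copy $\mathcal B_P$ of the family for weight $h-d$ on $Q\setminus P$. Use independent, uniformly random bijections for all placements. Define

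$$\mathcal K=\{\,T\cup R:\ (T,P)\text{ is in the selector},\ R\in\mathcal A_P\cup\mathcal B_P\,\}.$$

Let $S$ be a $d$-split $h$-subset, opening $P$. With probability at least $2^{-2a_{\ell-1}}$, the state $S\cap P$ is maximal free for $\mathcal A_P$ and $S\setminus P$ is maximal free for $\mathcal B_P$. In that event $S\in\mathrm{Max}(\mathcal K)$, for two reasons.

- *It is free.* If a member $T\cup R$ lay in $S$, its half would be opened and would have to be $P$. But $S$ contains no member of $\mathcal A_P\cup\mathcal B_P$.
- *It is maximal.* For any $c\in Q\setminus S$, maximality on the side containing $c$ gives a set $R\in\mathcal A_P\cup\mathcal B_P$ inside $S\cup\{c\}$. Some key $T$ of $P$ already lies in $S$. Thus $T\cup R\subseteq S\cup\{c\}$.

The expected fraction of maximal free $h$-subsets is at least $2^{-2\ell-10-2a_{\ell-1}}=2^{-a_\ell}$. Fix placements attaining it.

Each member is the union of a level-zero set and one key per level. Its size is at most

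$$\frac{3u}4+1+16\sum_{i=1}^{\ell}\sigma_i<u+1,$$

and hence at most $u$.

There are at most $2^u$ members at level zero. Level $i$ multiplies the bound on their number by twice the bound on selector pairs. The selector has one pair unless $2^{i+6}\le u$. In that case it has at most $u^22^{33\sigma_i}$ pairs. There are fewer than $\log_2u$ such levels, and they occur only when $u\ge128$. Their pair counts have product at most

$$2^{2(\log_2u)^2+33u/64}\le2^{2u}.$$

Altogether there are at most $2^{\ell+3u}$ members. □

We can now treat any number of components.

**Theorem 6.** *For all integers $16\le w\le n$, there is a family on $n$ components with at most $n\,8^{w-1}$ members, each of size at most $w$, and at least $W_n2^{-30n/w}$ maximal free states.*

*Proof.* Let $\ell\ge0$ be least with $n/2^\ell\le w$. Put $u=\lfloor n/2^\ell\rfloor$ and $q=2^\ell u$. Then $8\le u\le w$, $2^\ell<2n/w$ and $n-q<2^\ell$.

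Apply Lemma 5 to $q$ of the components, with $h=\lfloor q/2\rfloor$. The other components belong to every maximal free state. The family has at most $2^{\ell+3u}\le n\,8^{w-1}$ members. Since $W_{i+1}\le2W_i$, the number of maximal free states is at least

$$W_q\,2^{-14\cdot2^\ell}\ge W_n\,2^{-15\cdot2^\ell}\ge W_n\,2^{-30n/w}.\qquad\square$$

**Theorem 7.** *If $n\le k\le2^n$, then $M(n,k-1)\ge W_n2^{-120n/\lambda}$.*

*Proof.* If $\lambda<48$, the right side is at most one. Otherwise take $w=\lfloor\lambda/3\rfloor$. Then $16\le w\le n$ and $w\ge\lambda/4$. The family in Theorem 6 has at most $n2^\lambda/8=k/4\le k-1$ members. □

## 6 THE RESULTING BOUNDS

We now combine the two directions.

**Theorem 8.** *There is an absolute constant $c_0>0$ for which the following holds. Consider systems satisfying Assumption 1, with $n$ components and at most $k\ge1$ minimal activating sets.*

1. *Let $n\le k\le2^{n/2}$. Algorithm 1 makes $O(W_n2^{-c_0n/\lambda})$ trials in time $O(k^2n^2W_n2^{-c_0n/\lambda})$. Every algorithm that identifies all these systems makes at least $\frac13W_n2^{-120n/\lambda}$ expected trials on one of them.*
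2. *Let $n\ge7k$. Algorithm 1 makes at most $\Pi(n,k)+k(n+1)$ trials in time $O(k^2n\,\Pi(n,k))$. Every deterministic algorithm that works without a bound on $k$ makes at least $\Pi(n,k)$ trials on one of these systems.*

*Proof.* The upper bounds in item 1 follow from Theorems 3 and 5. We may assume $c_0\le1/3$, so the term $k(n+1)$ is absorbed. The lower bound follows from Theorem 7 and Lemma 3, applied with $k-1$. Item 2 follows from Theorems 3 and 4 and Lemma 3. □

For $n/7<k<n$, monotonicity in $k$ places the optimum between $2^{\Omega(n)}$ and $2^{n-\Omega(n)}$. For $k\ge2^{\varepsilon n}$, with any fixed $\varepsilon>0$, our lower bound is $\Omega_\varepsilon(W_n)$. Such a bound on $k$ therefore saves only a constant factor over Hansel's algorithm.

Item 2 also shows that the $O(kn^2\log n)$ trial bound stated in Theorem 6 of (Sadov *et al.*, 2010) cannot hold. Three disjoint activating sets already force $\lfloor n/3\rfloor^3$ trials.

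Table 1 compares the consequences of Theorems 5–7 with the earlier bounds. In the first row, $k/n\to\infty$ and $k$ is at most polynomial in $n$. In the second, $w\ge16$ is fixed and $n\to\infty$.

| Quantity | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Largest CNF size of a $k$-term monotone DNF | $2^{n-O(n\log\lambda/\lambda)}$ | $2^{n-\Omega(n/\lambda)}$ | $2^{n-\Theta(n/\lambda)}$ |
| Exponential base for minimal transversals in rank $w$ | $2-O(\log w/w)$ | $2-1/w$ | at least $2-42/w$ |

Table 1: Consequences for monotone formulas and hypergraphs.

## 7 SUMMARY AND FUTURE WORK

For $n\le k\le2^{n/2}$, we determined the worst-case number of trials for partial model identification up to constant factors and the constant multiplying $n/\log(2k/n)$ in the exponent. For $n\ge7k$, we determined it up to an additive $k(n+1)$ for deterministic algorithms that are not given $k$. One algorithm attains both upper bounds. The new lower bound comes from systems in which a state selects its own partition of the components.

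We did not optimize the constants, and the gain over majority blocks is asymptotic. The best constant in the exponent remains open, as does the exact growth rate when $k/n$ is a fixed number greater than $1/7$.

## REFERENCES

(Abasi *et al.*, 2014) H. Abasi, N. H. Bshouty, and H. Mazzawi. On exact learning monotone DNF from membership queries. In *ALT*, 2014. arXiv:1405.0792.

(Angluin, 1988) D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

(Berge, 1989) C. Berge. *Hypergraphs: Combinatorics of Finite Sets*. North-Holland, 1989.

(Chen *et al.*, 2017) X. Chen, E. Waingarten, and J. Xie. Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. In *STOC*, 2017. arXiv:1702.06997.

(Cochefert *et al.*, 2016) M. Cochefert, J.-F. Couturier, S. Gaspers, and D. Kratsch. Faster algorithms to enumerate hypergraph transversals. In *LATIN*, 2016. arXiv:1510.05093.

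(Fomin *et al.*, 2008) F. V. Fomin, F. Grandoni, A. V. Pyatkin, and A. A. Stepanov. Combinatorial bounds via measure and conquer: bounding minimal dominating sets and applications. *ACM Transactions on Algorithms*, 5(1), 2008.

(Fomin *et al.*, 2019) F. V. Fomin, S. Gaspers, D. Lokshtanov, and S. Saurabh. Exact algorithms via monotone local search. *Journal of the ACM*, 66(2), 2019.

(Gainanov, 1984) D. N. Gainanov. On one criterion of the optimality of an algorithm for evaluating monotonic Boolean functions. *USSR Computational Mathematics and Mathematical Physics*, 24:176–181, 1984.

(Gunopulos *et al.*, 2003) D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen, and R. S. Sharma. Discovering all most specific sentences. *ACM Transactions on Database Systems*, 28(2):140–174, 2003.

(Hansel, 1966) G. Hansel. Sur le nombre des fonctions booléennes monotones de $n$ variables. *C. R. Acad. Sci. Paris*, 262:1088–1090, 1966.

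(Kurz, 2014) S. Kurz. Competitive learning of monotone Boolean functions. arXiv:1401.8135, 2014.

(Lubell, 1966) D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

(Miltersen *et al.*, 2005) P. B. Miltersen, J. Radhakrishnan, and I. Wegener. On converting CNF to DNF. *Theoretical Computer Science*, 347:325–335, 2005.

(O'Donnell and Wimmer, 2007) R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. In *ICALP*, 2007.

(Sadov *et al.*, 2010) V. Sadov, E. Khalastchi, M. Kalech, and G. A. Kaminka. Towards partial (and useful) model identification for model-based diagnosis. In *DX-10*, 2010.

(Schuler, 2005) R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54(1):40–44, 2005.

(Talagrand, 1996) M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.
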